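# COMPUTATIONAL THRESHOLD OF THE LOWER RESTRICTED ISOMETRY CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In compressed sensing, a lower bound on the restricted isometry property (RIP) constant can be proved by constructing a sparse vector that the sensing matrix nearly annihilates. We ask how far such constructions can go. Consider an $n\times N$ Gaussian matrix with sparsity $k=pn$ and $M=N/k$ large. The smallest $k$-sparse singular value has order $M^{-p/(1-p)}$. We prove that the smallest value a noise-stable algorithm can exhibit has the polynomially larger order $(M\ln^{3/2}M)^{\ln(1-p)}$. Both orders are exact up to factors depending only on $p$. The threshold is attained by iterating the construction of Li, Yan and Gu. The matching impossibility result covers polynomials of degree $o(n)$, even when the algorithm only shortlists $O(k)$ columns and is followed by exhaustive search.

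**Index Terms—** Compressed sensing, restricted isometry property, Gaussian random matrix, overlap gap property, low-degree polynomials

## 1. INTRODUCTION

Compressed sensing recovers sparse signals from few linear measurements, and the RIP [1] measures how well the measurements keep such signals apart. The RIP constant $\delta_k$ of $\mathbf\Phi\in\mathbb R^{n\times N}$ is the least number such that

$$(1-\delta_k)\|\mathbf v\|\le\|\mathbf{\Phi v}\|\le(1+\delta_k)\|\mathbf v\|$$

for all $k$-sparse $\mathbf v$. The left inequality governs identifiability. A sparse vector with a tiny image is the difference of two sparse signals whose measurements nearly coincide.

Li, Yan and Gu [2] bounded the Gaussian RIP constant from below by an explicit procedure. It fixes one column and selects the $k-1$ columns most correlated with it. They present the result as an information-theoretic bound, but their proof is also an efficient algorithm. This raises a question: *how much of the RIP constant can be exhibited by construction?*

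In this work we answer the question for algorithms that are stable under small perturbations of the matrix. At a fixed ratio $k/n$ and large $N/k$, repeating the procedure of [2] is optimal in this class up to a constant factor. It still misses the true sparse singular value by a power of $N/k$. The impossibility theorem is our main contribution.

Section 2 gives the background and Section 3 states the results. Sections 4–6 contain the proofs, and Section 7 concludes.

## 2. BACKGROUND

### 2.1. The Restricted Isometry Property

Let $\mathbf\Phi=\mathbf A/\sqrt n$, where $\mathbf A$ has i.i.d. $\mathcal N(0,1)$ entries and columns $\mathbf a_1,\dots,\mathbf a_N$. Let $s^k_{\min}(\mathbf\Phi)$ and $s^k_{\max}(\mathbf\Phi)$ be the extreme values of $\|\mathbf{\Phi v}\|$ over $k$-sparse unit vectors. Then $\delta_k$ is the larger of

$$\delta_k^-=1-s^k_{\min}(\mathbf\Phi),\qquad \delta_k^+=s^k_{\max}(\mathbf\Phi)-1.$$

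We write $s^k_{\min}(\mathbf\Phi_{\mathcal S})$ when the support of $\mathbf v$ must lie in $\mathcal S$.

Throughout, $n\to\infty$ with $k/n\to p\in(0,1)$ and $N/k\to M\in(1,\infty)$. Put

$$\Lambda=\ln M,\qquad \gamma=\ln\frac1{1-p},\qquad s_{\rm alg}=\big(M\Lambda^{3/2}\big)^{-\gamma}.$$

Constants $c,C,M_0$ depend only on $p$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may depend on $M$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2. Previous Results on Gaussian RIP

For $X\sim\mathcal N(0,1)$, let $T^2=\mathbb E[X^2\mid X^2>t]$, where $\mathbb P(X^2>t)=1/M$.

**Theorem 1** ([2]; see also [3]). *For each $\varepsilon>0$, w.h.p.,*

$$s^k_{\min}(\mathbf\Phi)\le\tfrac12\big(\sqrt{pT^2+4}-\sqrt p\,T\big)+\varepsilon,$$

$$\tfrac12\big(\sqrt{pT^2+4}+\sqrt p\,T\big)-\varepsilon\le s^k_{\max}(\mathbf\Phi)\le1+\sqrt p\,T+\varepsilon .$$

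**Remark 1.** As $M\to\infty$ we have $T^2\sim2\Lambda$. The construction therefore finds $s^k_{\max}$ up to a factor tending to one. For $s^k_{\min}$ it gives only the order $\Lambda^{-1/2}$.

Union bounds [4] bound $s^k_{\min}$ from below by a power of $M$. Sharp results are available for fixed $k$ [5] and for square submatrices [6]. For the related problem of sparse approximation in a Gaussian dictionary, the replica calculation of [7] predicts polynomial decay of the optimal error. That paper also observes that orthogonal matching pursuit (OMP) leaves room for improvement.

### 2.3. Stable Algorithms

A *selection rule* is a measurable map from $\mathbf A$ and an independent seed $\omega$ to a set of columns $\mathcal S(\mathbf A,\omega)$. Call $\mathbf A'=\rho\mathbf A+\sqrt{1-\rho^2}\,\mathbf G$ a *$\rho$-correlated copy* of $\mathbf A$, where $\mathbf G$ is an independent copy.

**Definition 1.** A selection rule is *stable* if, for some $\rho_n\in[0,1)$ with $n(1-\rho_n)\to\infty$, a $\rho_n$-correlated copy satisfies

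$$|\mathcal S(\mathbf A,\omega)\,\triangle\,\mathcal S(\mathbf A',\omega)|/n\to0\quad\text{in probability}.$$

This class includes rounded low-degree polynomials (Corollary 1), a standard proxy for efficient computation [8].

Our proof uses the overlap gap method [9]. We take the sequential choice of solutions along a path from [10]. From [11] we take the positivity argument for a reversible chain of instances. A pigeonhole argument in a subspace of bounded dimension also appears there.

Overlap gaps are known for planted sparse regression [12]. The closest work is [13], on vectors with bounded integer entries that a Gaussian matrix contracts. In our problem the coefficients are real and can occupy many scales, and the forbidden distance depends on the solution. Hardness of *certifying* the RIP [14] concerns upper bounds on $\delta_k$ and is a different problem.

## 3. MAIN RESULTS

We first state the impossibility result, then the matching construction, and then the true value for comparison. In all statements $M\ge M_0$.

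**Theorem 2.** *There is $c>0$ such that, for every fixed $\beta\in[1,M]$ and every stable selection rule $\mathcal S$,*

$$\mathbb P\Big(|\mathcal S|\le\beta k\ \text{ and }\ s^k_{\min}(\mathbf\Phi_{\mathcal S})\le c\,\beta^{-p/(1-p)}s_{\rm alg}\Big)\to0 .$$

*Proof.* See Section 4. ∎

Only the list $\mathcal S$ has to be stable. The support inside it and the coefficients may be chosen by any computation.

The matching construction has $R$ rounds, each selecting $\ell=\lfloor(k-1)/R\rfloor$ columns. Start with $\mathcal S_0=\emptyset$ and $\mathbf y_0=\mathbf a_1$. In round $i$:

1. Form $\mathcal S_i$ by adding to $\mathcal S_{i-1}$ the $\ell$ unused indices $j\ne1$ with the largest $|\langle\mathbf a_j,\mathbf y_{i-1}\rangle|$.
2. Let $\mathbf y_i$ be the projection of $\mathbf a_1$ onto $V_i=\{\mathbf a_j:j\in\mathcal S_i\}^\perp$.

The output is $\mathcal S=\{1\}\cup\mathcal S_R$. For $R=1$ this is the support chosen in [2]. In general it is OMP run in stages, as in [15].

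**Theorem 3.** *For a suitable $R$ of order $\Lambda^2$, this rule is stable for every sequence $\rho_n\to1$, and w.h.p.*

$$s^k_{\min}(\mathbf\Phi_{\mathcal S})\le C\,s_{\rm alg}.$$

*Proof.* See Section 5. ∎

**Theorem 4.** *W.h.p., $\ c\,M^{-p/(1-p)}\le s^k_{\min}(\mathbf\Phi)\le C\,M^{-p/(1-p)}$.*

*Proof.* See Section 6. The left inequality is the usual union bound [4] and holds for all $M>1$. ∎

**Remark 2.** Since $\gamma<p/(1-p)$, there is a polynomial gap for every $p$:

| $p$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| Stable exponent $\gamma$ | 0.288 | 0.693 | 1.386 | 2.303 |
| True exponent $p/(1-p)$ | 0.333 | 1 | 3 | 9 |

**Remark 3.** Approximating $\mathbf a_1$ by $k-1$ other columns means minimizing $\|\mathbf{Av}\|$ over $k$-sparse $\mathbf v$ with $v_1=1$. Such vectors have norm at least one. Theorem 2 and the proof of Theorem 3 therefore show that, in the problem of [7], no stable method beats staged OMP by more than a factor depending on $p$.

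For $f:\mathbb R^{n\times N}\to\mathbb R^N$ with $\mathbb E\|f(\mathbf A)\|^2=O(n)$, define $\mathcal S_f=\{j:|f_j(\mathbf A)|\ge\omega\}$, where $\omega$ is uniform on $[1,2]$.

**Corollary 1.** *Theorem 2 applies to $\mathcal S_f$ whenever $f$ is a polynomial of degree $D=o(n)$. Conversely, for any $D\to\infty$, some such $f$ of degree at most $D$ has $|\mathcal S_f|\le k+o(n)$ and $s^k_{\min}(\mathbf\Phi_{\mathcal S_f})\le Cs_{\rm alg}$ w.h.p.*

*Proof.* Assume $D\ge1$, take $1-\rho=(nD)^{-1/2}$, and write $f'=f(\mathbf A')$. As in [8], the Hermite expansion gives

$$\mathbb E\|f-f'\|^2\le2(1-\rho^D)\,\mathbb E\|f\|^2=o(n).$$

The probability over $\omega$ that the two lists disagree at $j$ is at most $|f_j-f_j'|\max(|f_j|,|f'_j|)$. Summing and applying Cauchy–Schwarz proves stability. The converse is proved in Section 5.3. ∎

## 4. PROOF OF THEOREM 2

We round solutions to integer vectors and show that each is *rigid* at some scale. Few rigid vectors lie near any subspace of bounded dimension. A successful stable rule would nevertheless produce a long sequence of rigid solutions, each near the span of its predecessors.

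### 4.1. Discretization

Fix $s\in(0,1/5]$. A *candidate* is a $k$-sparse $\mathbf x\in\mathbb Z^N$ with $\sqrt n/s\le\|\mathbf x\|\le3\sqrt n/s$. It is a *witness* for $\mathbf A$ if $\|\mathbf{\Phi x}\|\le3\sqrt n$.

Matrices $\mathbf A^{(1)},\dots,\mathbf A^{(m)}$ are *correlated copies* if their $m$-tuples of entries at different positions are i.i.d. $\mathcal N(0,\mathbf\Gamma)$, with $\Gamma_{ii}=1$. For a sequence $\mathbf x_1,\dots,\mathbf x_m$, write

$$d_i=\operatorname{dist}\big(\mathbf x_i,\operatorname{span}(\mathbf x_1,\dots,\mathbf x_{i-1})\big).$$

**Lemma 1.**

(a) *W.h.p., every $\mathcal S$ with $s^k_{\min}(\mathbf\Phi_{\mathcal S})\le s$ contains the support of a witness.*

(b) *For $r\ge1$, a ball of radius $r\sqrt n$ in $\mathbb R^k$ contains at most $(Cr)^k$ integer points. Hence there are at most $\binom Nk(C/s)^k$ candidates.*

(c) *The candidates within distance $d$ of a subspace of dimension at most $m$ split into at most $(7/s)^m$ classes of diameter at most $2d+2\sqrt n$.*

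(d) *For fixed candidates and correlated copies,*

$$\mathbb P\big(\mathbf x_i\text{ is a witness for }\mathbf A^{(i)}\text{ for all }i\big)\le\prod_{i}\big(5\sqrt n/d_i\big)^n.$$

*Proof.* (a) W.h.p. all columns of $\mathbf\Phi$ have norm at most 2. Let $\mathbf v$ be a $k$-sparse unit vector with $\|\mathbf{\Phi v}\|\le s$. Round the coordinates of $2\sqrt n\,\mathbf v/s$ to adjacent integers, independently and without bias. The result $\mathbf x$ is a candidate with $\mathbb E\|\mathbf{\Phi x}\|^2\le4n+k$, so some outcome is a witness.

(b) Compare volumes, using that the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$.

(c) Project onto the subspace, and cover its ball of radius $3\sqrt n/s$ by $(7/s)^m$ balls of radius $\sqrt n$.

(d) Let $\mathbf Q$ be the Gram matrix of the $\mathbf x_i$. The matrix with columns $\mathbf A^{(i)}\mathbf x_i$ has independent rows whose covariance is the entrywise product $\mathbf\Gamma\circ\mathbf Q$. Oppenheim's inequality for positive semidefinite matrices [16] gives

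$$\det(\mathbf\Gamma\circ\mathbf Q)\ge\det\mathbf Q\,\prod_i\Gamma_{ii}=\prod_id_i^2 .$$

The joint density is thus at most $\prod_i(2\pi d_i^2)^{-n/2}$. Multiply by the volume of $m$ balls of radius $3n$ and use $3\sqrt e<5$. ∎

From now on, set

$$s=c\,\beta^{-p/(1-p)}s_{\rm alg},\qquad r_0=K_0\,\beta^{p/(1-p)}.$$

We choose $K_0\ge6$ in Lemma 2, a constant $K\ge1$ in Lemma 3, and $c$ in Lemma 4. All depend only on $p$. We choose $M_0$ last, so we may assume $\ln(1/s)\le3\Lambda/(1-p)$.

**Lemma 2.** *Let $m_1=\lceil M\rceil+1$. For a suitable $K_0$ and any $m_1$ correlated copies, w.h.p. there are no respective witnesses $\mathbf x_1,\dots,\mathbf x_{m_1}$ that are supported in a common set of at most $2\beta k$ columns and have all $d_i\ge r_0\sqrt n/3$.*

*Proof.* There are at most $2^N$ common sets. Fix one, together with $\mathbf x_1,\dots,\mathbf x_{i-1}$. Split the possible values of $d_i$ into $O(1)$ ranges $[r\sqrt n,2r\sqrt n]$, with $r_0/3\le r\le3/s$.

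By Lemma 1(b) and (c), each range allows at most $O(1)(2e\beta)^k(Cr)^k$ choices of $\mathbf x_i$. Each choice carries a factor at most $(5/r)^n$ in Lemma 1(d). Their product is at most

$$e^{o(n)}\big(C\beta^pr^{p-1}\big)^n\le e^{o(n)}\big(C(3/K_0)^{1-p}\big)^n .$$

For large $K_0$, the sum over ranges is at most $e^{-n}$. The expected number of sequences is then at most $2^Ne^{-m_1n}\to0$. ∎

### 4.2. Rigid Vectors

For a scale $r\in[1,1/s]$, define weights on the integers by $w_r(0)=1$ and

$$w_r(z)=\begin{cases}M\Lambda\min(|z|,r),&0<|z|\le2r\sqrt\Lambda,\\ r,&|z|>2r\sqrt\Lambda.\end{cases}$$

Call $\mathbf x$ *$r$-rigid* if $\prod_jw_r(x_j)\le(r/K)^n$. The logarithm of this product measures the cost of describing $\mathbf x$ given a sparse approximation at scale $r$. The positions of the large coordinates are nearly free, because the approximation reveals them.

**Lemma 3.** *For a suitable $K$, every fixed $m$ and all large $n$, at most $(r/20)^n$ $r$-rigid candidates lie within $2r\sqrt n$ of any subspace of dimension at most $m$.*

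*Proof.* By Lemma 1(c), these candidates form $O(1)$ classes of diameter at most $6r\sqrt n$. Fix a class and a member $\mathbf y$ of it. The size of the class is at most

$$\Big(\frac rK\Big)^ne^{36n}\sum_{\mathbf x\in\mathbb Z^N}\frac{e^{-\|\mathbf x-\mathbf y\|^2/r^2}}{\prod_jw_r(x_j)}\le\Big(\frac rK\Big)^ne^{36n}\prod_j(1+Z_j),$$

where $Z_j=\sum_{z\ne0}e^{-(z-y_j)^2/r^2}/w_r(z)$. We split $Z_j$ into three parts, using $\sum_ze^{-(z-y_j)^2/r^2}\le3r$.

- The terms $|z|\le r$ contribute at most $2(1+\ln r)/(M\Lambda)\le C/M$.
- The terms $r<|z|\le2r\sqrt\Lambda$ contribute at most $3/(M\Lambda)$.
- The remaining terms contribute at most 3. If $y_j=0$, they contribute at most $e^{-2\Lambda}r^{-1}\sum_ze^{-z^2/(2r^2)}\le4/M^2$.

Since $\mathbf y$ is $k$-sparse, $\sum_jZ_j\le CN/M+3k\le Cn$. Each class thus has at most $(Cr/K)^n$ members, and a large $K$ proves the claim. ∎

**Lemma 4.** *For a suitable $c$ and all large $n$, every candidate is $r$-rigid for some $r=r_0e^i$ with integer $0\le i\le I:=\lfloor\ln(1/(sr_0))\rfloor$.*

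*Proof.* Put $L=\ln(M\Lambda)$ and $\Delta=\lceil\ln(2\sqrt\Lambda)\rceil$. For $b\ge0$, let

$$u(b)=1-\tfrac1n\#\{j:|x_j|>e^b\}.$$

This function is nondecreasing, with values in $[1-k/n,1]$. At the scale $r=e^b$,

$$\frac1n\sum_j\ln w_r(x_j)\le b-\int_0^bu+L\Big(u(b+\Delta)-1+\frac kn\Big).\tag{1}$$

The first two terms account for the factors $\min(|x_j|,r)$, and the last for the factors $M\Lambda$.

Suppose $\mathbf x$ is rigid at none of the given scales. Then the left side of (1) exceeds $b-\ln K$ at each of them. With $u_i=u(\ln r_0+i)$ and $\alpha=1-p-(1+\ln K)/L>0$, we obtain

$$u_{i+\Delta}\ge\alpha+\frac1L\sum_{0\le j<i}u_j,\qquad0\le i\le I.\tag{2}$$

Let $\mu=1/(L+\Delta)$, so that $(1+\mu)^{-\Delta}\ge1-\Delta\mu=L\mu$. We claim that $u_j\ge\alpha(1+\mu)^{j-\Delta}$ for $j\le I+\Delta$. This holds for $j<\Delta$ because $u_j\ge\alpha$. Inductively, (2) gives

$$u_{i+\Delta}\ge\alpha+\alpha\,\frac{(1+\mu)^{-\Delta}}{L\mu}\big((1+\mu)^i-1\big)\ge\alpha(1+\mu)^i .$$

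Since $u_{I+\Delta}\le1$ and $\ln(1/\alpha)\le\gamma+C/L$,

$$I\le(L+\Delta+1)\ln(1/\alpha)\le\gamma\ln(M\Lambda^{3/2})+C .$$

By definition, however, $I\ge\gamma\ln(M\Lambda^{3/2})+\ln\frac1{cK_0}-1$. This is a contradiction for small $c$. ∎

### 4.3. Completion of the Proof

Suppose Theorem 2 fails for a stable rule with correlation $\rho=\rho_n$. The number of scales in Lemma 4 does not depend on $n$. By Lemma 1(a), there are therefore a scale $r\in[r_0,1/s]$ and a constant $\eta>0$ such that, along a subsequence, the following event has probability at least $\eta$:

> $|\mathcal S|\le\beta k$, and $\mathcal S$ contains the support of an $r$-rigid witness.

On this event let $\mathbf x(\mathbf A,\omega)$ be the lexicographically first such witness. Otherwise put $\mathbf x(\mathbf A,\omega)=\mathbf 0$. For a given seed, call two matrices *linked* if their vectors $\mathbf x$ are nonzero and lie within $r_0\sqrt n$ of each other.

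**Step 1: correlated copies are linked with constant probability.** Fix an integer $m_2>(7/s)^{m_1}$. For independent copies $\mathbf G_0,\dots,\mathbf G_{m_2}$ of $\mathbf A$, let

$$\mathbf A^{(i)}=\sqrt\rho\,\mathbf G_0+\sqrt{1-\rho}\,\mathbf G_i ,\qquad 1\le i\le m_2.$$

Each pair is $\rho$-correlated. Run the rule on all of them with the same seed. By conditional independence and Jensen's inequality, all $m_2$ vectors are nonzero with probability at least $\eta^{m_2}$.

Discarding an event of probability $o(1)$, stability places their supports in one set of size $\beta k+o(n)\le2\beta k$. We may also assume Lemma 2 for every $m_1$-tuple of the copies.

Scan the vectors, keeping each one that is at distance at least $r_0\sqrt n/3$ from the span of those already kept. Fewer than $m_1$ are kept. By Lemma 1(c), two of the $m_2$ vectors are within $2r_0\sqrt n/3+2\sqrt n\le r_0\sqrt n$ of each other.

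By exchangeability, a $\rho$-correlated pair is linked with probability at least $\eta'=\eta^{m_2}/m_2^2$ for large $n$. Fix a seed for which this holds.

**Step 2: a long linked path.** By Lemma 1(b), we can choose $m$ independent of $n$ so that there are at most $e^{(m-2)n}$ candidates. Put

$$\tau=\lceil1/(1-\rho)\rceil,\qquad H=2m\tau=o(n).$$

Let $\mathbf A_0,\dots,\mathbf A_H$ be the stationary Markov chain in which each matrix is a $\rho$-correlated copy of the preceding one. Let $\mathcal E$ be the event that all consecutive pairs are linked.

The operator $\mathcal Tg(\mathbf A)=\mathbb E[\mathbf 1_{\rm linked}\,g(\mathbf A')\mid\mathbf A]$ is bounded and self-adjoint on Gaussian $L^2$. As $H$ is even, the spectral theorem and Jensen's inequality give

$$\mathbb P(\mathcal E)=\langle1,\mathcal T^H1\rangle\ge\langle1,\mathcal T1\rangle^H\ge(\eta')^H=e^{-o(n)}.\tag{3}$$

**Step 3: the path leaves earlier spans.** Write $\mathbf x_t=\mathbf x(\mathbf A_t,\omega)$. Fix $i<m$ and times $t_1<\dots<t_i\le H-\tau$, and let $W=\operatorname{span}(\mathbf x_{t_1},\dots,\mathbf x_{t_i})$.

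Given the chain up to time $t_i$, the space $W$ is fixed, and $\mathbf A_{t_i+\tau}$ has independent Gaussian entries of variance at least $1-e^{-2}$. The density bound in Lemma 1(d) shows that each candidate is a witness for this matrix with conditional probability at most $(6s)^n$. By Lemma 3 and $rs\le1$,

$$\mathbb P\big(\mathbf x_{t_i+\tau}\ne\mathbf 0,\ \operatorname{dist}(\mathbf x_{t_i+\tau},W)<r\sqrt n\big)\le(r/20)^n(6s)^n\le e^{-n}.\tag{4}$$

**Step 4: it cannot leave them gradually.** Fix $t_1<\dots<t_m$. Consider the event that the corresponding matrices have $r$-rigid witnesses with $r\sqrt n\le d_i\le2r\sqrt n$ for all $i\ge2$. By Lemmas 1(d) and 3, its probability is at most

$$e^{(m-2)n}\big[(r/20)^n(5/r)^n\big]^{m-1}\le e^{-n}.\tag{5}$$

Now suppose $\mathcal E$ holds and none of the events in (4) occurs. Set $t_1=0$. Let $t_{i+1}$ be the first time after $t_i$ at which $\mathbf x_t$ is at distance at least $r\sqrt n$ from $\operatorname{span}(\mathbf x_{t_1},\dots,\mathbf x_{t_i})$. Then $t_{i+1}\le t_i+\tau$. Each step of the path has length at most $r_0\sqrt n\le r\sqrt n$, so the distance at time $t_{i+1}$ is at most $2r\sqrt n$. Thus one of the events in (5) occurs.

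A union bound over the tuples of times gives $\mathbb P(\mathcal E)\le m(H+1)^me^{-n}$. This contradicts (3). ∎

## 5. PROOF OF THEOREM 3

### 5.1. The Residual

Let $\theta$ be the largest solution of

$$q:=\mathbb P(|X|>\theta)=\frac{100}{pM\theta^4},$$

and put $R=\lfloor p\theta^4/48\rfloor$. The Gaussian tail estimate gives $\theta^2\sim2\Lambda$ as $M\to\infty$, and

$$e^{\theta^2/2}\ge cM\Lambda^{3/2}.\tag{6}$$

Write $\mathbf u_i=\mathbf y_i/\|\mathbf y_i\|$ and $\sigma_i=\|\mathbf y_i\|/\|\mathbf y_{i-1}\|$. The selection in round $i$ is determined by $\mathbf a_1$, the previously selected columns, and the products of all columns with $\mathbf u_0,\dots,\mathbf u_{i-1}$. By successive Gaussian conditioning, the components of the unused columns orthogonal to these directions remain independent standard Gaussians.

Each of $\mathbf y_0,\dots,\mathbf y_{i-1}$ projects to $\mathbf y_{i-1}$ in $V_{i-1}$. Hence $V_{i-1}\cap\mathbf u_{i-1}^\perp$ is orthogonal to all the revealed directions. In an orthonormal basis of $V_{i-1}$ starting with $\mathbf u_{i-1}$, the projections of the newly selected columns have the form used in [2],

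$$\begin{bmatrix}\mathbf c^{\rm T}\\ \mathbf B\end{bmatrix}.$$

Here $\mathbf B$ is a standard Gaussian $(n-(i-1)\ell-1)\times\ell$ matrix, independent of the past. Therefore

$$\sigma_i^2=\min_{\mathbf z}\big\{(1-\mathbf c^{\rm T}\mathbf z)^2+\|\mathbf{Bz}\|^2\big\}=\frac1{1+\mathbf c^{\rm T}(\mathbf B^{\rm T}\mathbf B)^{-1}\mathbf c}=\frac1{1+\|\mathbf c\|^2/\chi_i},\tag{7}$$

where $\chi_i$ is chi-squared with $n-i\ell$ degrees of freedom.

Moreover, $\mathbf u_i=\sigma_i\mathbf u_{i-1}+\sqrt{1-\sigma_i^2}\,\mathbf w_i$, where the unit vector $\mathbf w_i\in V_{i-1}\cap\mathbf u_{i-1}^\perp$ is determined by $\mathbf a_1$ and the selected columns. For $j\notin\mathcal S_i\cup\{1\}$, the scores $h^i_j=\langle\mathbf a_j,\mathbf u_i\rangle$ thus satisfy

$$h_j^0=g_j^0,\qquad h^i_j=\sigma_ih_j^{i-1}+\sqrt{1-\sigma_i^2}\,g^i_j,\tag{8}$$

with fresh standard Gaussians $g^i_j$. Continue (8) for selected indices using auxiliary Gaussians. The whole array $(g^i_j)$ is then i.i.d.

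We use the uniform law of large numbers for Boolean combinations of boundedly many half-spaces in $\mathbb R^{R+1}$. Up to $o(1)$, it lets us compute the fraction of indices whose scores lie in given intervals as if the $\sigma_i$ were deterministic.

**Claim.** *W.h.p., every selected column has absolute score greater than $\theta$ when it is selected.*

Assume this for rounds $1,\dots,i$, where $0\le i<R$. By (7), w.h.p. $\sigma_1^2,\dots,\sigma_i^2\le1/(1+z)$, where $z=p\theta^2/R$. Let $(X_0,\dots,X_i)$ be the Gaussian chain (8) with these parameters held fixed. The correlation $\sigma$ between $X_{i-l}$ and $X_i$ satisfies $\sigma^2\le1/(1+lz)$, so $1-\sigma\ge\frac14\min(lz,1)$.

If both variables exceed $\theta$ in absolute value, one of the four sums $\pm X_{i-l}\pm X_i$ exceeds $2\theta$. Each sum has variance at most $2(1+\sigma)$. Since $e^{x^2/2}\mathbb P(X>x)$ decreases and $z\theta^2\ge48$,

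$$\mathbb P(|X_{i-l}|>\theta,\ |X_i|>\theta)\le2q\,e^{-\theta^2(1-\sigma)/4}\le2q\big(e^{-3l}+e^{-\theta^2/16}\big).$$

For large $M$, the sum over $1\le l\le R$ is at most $q/2$. So at least $(q/2-o(1))N$ indices have an absolute score that exceeds $\theta$ for the first time at time $i$. These indices are unused. Because $q/2>1/(MR)$, there are more than $\ell$ of them, which proves the claim for round $i+1$.

By the claim, (7), and $\ln(1+x)\ge x-x^2/2$,

$$\frac{\|\mathbf y_R\|^2}n\le(1+o(1))\prod_{i=1}^R\Big(1+\frac{p\theta^2}{R-ip}\Big)^{-1}\le Ce^{-\gamma\theta^2}.$$

Here we used $\sum_ip/(R-ip)\ge\gamma$ and $\theta^4/R\le C$. Finally, $\mathbf y_R=\mathbf{Av}$ for a vector $\mathbf v$ supported in $\mathcal S$ with $v_1=1$. Thus $\|\mathbf v\|\ge1$, and (6) gives $\|\mathbf{\Phi v}\|\le Cs_{\rm alg}$.

### 5.2. Stability

Let $\rho_n\to1$, and use primes for the run on $\mathbf A'$. All estimates below hold in probability. In operator norm, $\|\mathbf A\|=O(\sqrt n)$ and $\|\mathbf A-\mathbf A'\|=o(\sqrt n)$. We prove by induction that $|\mathcal S_i\triangle\mathcal S_i'|=o(n)$, which is trivial for $i=0$.

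Write $\mathbf y_i=\mathbf{Av}$ and $\mathbf y_i'=\mathbf A'\mathbf v'$, where $v_1=v_1'=1$ and the other entries are supported in $\mathcal S_i$ and $\mathcal S_i'$. The lower bound in Theorem 4 gives $\|\mathbf v\|,\|\mathbf v'\|=O(1)$. It also keeps $\|\mathbf y_i\|/\sqrt n$ away from zero. The vector $\mathbf e=\mathbf v-\mathbf v'$ is supported in $\mathcal S_i\cup\mathcal S_i'$, and

$$\|\mathbf y_i-\mathbf y_i'\|^2=\langle\mathbf A^{\rm T}\mathbf y_i,\mathbf e\rangle-\langle\mathbf A'^{\rm T}\mathbf y_i',\mathbf e\rangle+o(n).$$

The vector $\mathbf A^{\rm T}\mathbf y_i$ vanishes on $\mathcal S_i$, and its entries on $\mathcal S_i'\setminus\mathcal S_i$ are $\|\mathbf y_i\|h_j^i$. Since $(h_j^i)^2\le\sum_l(g_j^l)^2$, the sum of $(h^i_j)^2$ over any $o(n)$ indices is $o(n)$. The first inner product is therefore $o(n)$, and by symmetry so is the second. Hence

$$\|\mathbf y_i-\mathbf y_i'\|=o(\sqrt n),\qquad\|\mathbf A^{\rm T}\mathbf u_i-\mathbf A'^{\rm T}\mathbf u_i'\|=o(\sqrt n).\tag{9}$$

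Let $\vartheta,\vartheta'$ be the smallest absolute scores selected in round $i+1$. By symmetry, suppose $\vartheta\le\vartheta'$, and fix $\varepsilon>0$. An index selected in this round only by the primed run satisfies one of the following:

- it belongs to $\mathcal S_i\setminus\mathcal S_i'$;
- its two scores differ by at least $\varepsilon$;
- it has $|h_j^i|\in[\vartheta-\varepsilon,\vartheta]$.

The first two cases contain $o(n)$ indices, and the third at most $(\varepsilon+o(1))N$. Both runs select $\ell$ indices and $\varepsilon$ is arbitrary, so the induction is complete. ∎

### 5.3. The Converse in Corollary 1

Let $\mathbf v$ be the final coefficient vector. The difference $\mathbf v-\mathbf v'$ is $(k+o(n))$-sparse. By (9) and the lower bound in Theorem 4 at sparsity $\lfloor(1+p)n/2\rfloor$, its norm tends to zero in probability.

Replace $\mathbf v$ by zero on the event, of probability $o(1)$, that its norm exceeds a large constant. Then $\mathbb E\|\mathbf v-\mathbf v'\|^2\to0$ for $\rho=1-1/D$. So the Hermite truncation $\mathbf v^{\le D}$ satisfies $\mathbb E\|\mathbf v-\mathbf v^{\le D}\|^2\to0$.

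Take $f=\lambda\sqrt n\,\mathbf v^{\le D}$. Then $|\mathcal S_f|\le k+o(n)$, and the part of $\mathbf v$ outside $\mathcal S_f$ has norm at most $2/\lambda+o(1)$. Since $\|\mathbf\Phi\|=O(1)$, restricting $\mathbf v$ to $\mathcal S_f$ proves the claim for a large constant $\lambda=\lambda(p,M)$. ∎

## 6. PROOF OF THEOREM 4

For the lower bound, Lemma 1 shows that the expected number of witnesses is at most $\binom Nk(C/s)^k(5s)^n$. This tends to zero for $s=cM^{-p/(1-p)}$ with $c$ small.

For the upper bound, put $s=(8e^{16}/M)^{p/(1-p)}$. Take $k$ disjoint blocks of $J=\lfloor N/k\rfloor\ge M/2$ coordinates. Form $\boldsymbol\xi$ by choosing independently in each block a uniform position and a uniform value in $[-2,-1]\cup[1,2]$. Let $\zeta$ be the sine of the angle between independent copies $\boldsymbol\xi,\boldsymbol\xi'$. We claim that

$$\mathbb P(\zeta\le r)\le2r^n,\qquad s\le r\le1.\tag{10}$$

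Choose $r_1=r_1(p)\in(0,1)$ so that $e^{16-1/r^2}\le r^{1/p}/4$ for $r\le r_1$.

First let $s\le r\le r_1$. If $\zeta\le r$, then $\|\boldsymbol\xi-\lambda\boldsymbol\xi'\|\le4r\sqrt k$ for one of at most $5/r$ multiples $\lambda$ of $r$ in $[-2,2]$. Apply Markov's inequality to $\exp(-\|\boldsymbol\xi-\lambda\boldsymbol\xi'\|^2/r^2)$, distinguishing in each block whether the positions agree. For large $n$ this gives

$$\mathbb P(\zeta\le r)\le\frac5r\Big[e^{16}\big(e^{-1/r^2}+r/J\big)\Big]^k\le\frac5r\big(r^{1/p}/2\big)^k\le r^n .$$

Next let $r\ge r_1$, and put $a=\sqrt{1-r^2}$ and $\kappa=1/(pr_1^2)$. The event $\zeta\le r$ implies $|\langle\boldsymbol\xi,\boldsymbol\xi'\rangle|\ge ak$. This inner product is a sum of $k$ independent symmetric terms, each bounded by 4 and nonzero with probability $1/J$. Chernoff's bound with parameter $2\kappa a$ gives, for large $M$,

$$\mathbb P(\zeta\le r)\le2\exp\big(-2\kappa a^2k+a^2k\cosh(8\kappa)/J\big)\le2e^{-\kappa a^2k}\le2r^n .$$

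The last step uses $\ln(1/r^2)\le a^2/r_1^2$. This proves (10).

Now let $Z=\mathbb P_{\boldsymbol\xi}(\|\mathbf\Phi\boldsymbol\xi\|\le s\|\boldsymbol\xi\|)$. Its mean is $\pi_0=\mathbb P(\|\mathbf g\|\le s\sqrt n)$, where $\mathbf g$ is standard Gaussian in $\mathbb R^n$. Dilating a centered ball by $t\ge1$ increases its Gaussian measure by a factor of at most $t^n$, so $\pi_0\ge s^n/2$. Translating such a ball cannot increase its measure. Conditioning on $\mathbf\Phi\boldsymbol\xi$ and using (10), we get

$$\mathbb EZ^2\le\pi_0\,\mathbb E\min(1,\pi_0\zeta^{-n})\le2\pi_0^2\,\mathbb E\max(\zeta,s)^{-n}\le2\pi_0^2\big(1+2n\ln(1/s)\big).$$

Hence

$$\mathbb P\big(s^k_{\min}(\mathbf\Phi)\le s\big)\ge\mathbb P(Z>0)\ge\frac1{2+4n\ln(1/s)}.$$

The function $s^k_{\min}(\mathbf\Phi)$ is $n^{-1/2}$-Lipschitz in $\mathbf A$. Gaussian concentration therefore gives $s^k_{\min}(\mathbf\Phi)\le2s$ w.h.p. ∎

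## 7. CONCLUSION

We determined, up to factors depending on $k/n$, the smallest sparse singular value that a stable algorithm can exhibit in a Gaussian matrix with large $N/k$. Iterating the construction of [2] reaches this threshold, while the true value is polynomially smaller. The impossibility result is unconditional for stable rules, but it does not cover all polynomial-time algorithms. The leading constant, and the smallest $N/k$ at which a gap appears, remain open.

## References

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, 2005.

[2] G. Li, J. Yan, and Y. Gu, "Information theoretic lower bound of restricted isometry property constant," *Proc. ICASSP*, 2019.

[3] G. Li, X. Xu, and Y. Gu, "Lower bound for RIP constants and concentration of sum of top order statistics," arXiv:1907.06054.

[4] J. D. Blanchard, C. Cartis, and J. Tanner, "Compressed sensing: How sharp is the restricted isometry property?," *SIAM Review*, vol. 53, no. 1, 2011.

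[5] Z. Dong, T. Jiang, T. Pham, and J. Yao, "Extreme principal minors of Wishart and deformed GOE matrices," arXiv:2608.13154.

[6] Y. Shmalo, "Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem," arXiv:2607.06249.

[7] Y. Nakanishi-Ohno, T. Obuchi, M. Okada, and Y. Kabashima, "Sparse approximation based on a random overcomplete basis," arXiv:1510.02189.

[8] D. Gamarnik, A. Jagannath, and A. S. Wein, "Low-degree hardness of random optimization problems," *Proc. FOCS*, 2020.

[9] D. Gamarnik and M. Sudan, "Limits of local algorithms over sparse random graphs," *Ann. Probab.*, vol. 45, no. 4, 2017.

[10] A. S. Wein, "Optimal low-degree hardness of maximum independent set," *Math. Stat. Learn.*, vol. 4, 2022.

[11] B. Huang and M. Sellke, "Strong low degree hardness for stable local optima in spin glasses," arXiv:2501.06427.

[12] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm," arXiv:1711.04952.

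[13] A. Bogdanov, A. Rosen, N. Vafa, and V. Vaikuntanathan, "Adaptive robustness of hypergrid Johnson–Lindenstrauss," arXiv:2504.09331.

[14] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," *IEEE Trans. Inf. Theory*, vol. 67, no. 11, 2021.

[15] D. L. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[16] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013, Section 7.8.
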